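# Hidden Interactions in Quantum Causal Unravelling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multipartite quantum process can admit a causal unravelling in every order of its wires and still be impossible to implement unless the wires interact. We ask how many wires can take part in such a hidden interaction, and show that the answer is proportional to the Kraus rank $r$. Whatever the number and dimension of the wires, all but $2r-2$ of them undergo single-wire unitaries selected by shared randomness. Conversely, we construct an $n$-qubit process of Kraus rank $3n-2$ that can be unravelled in every order, yet whose implementation has to connect all $n$ qubits, even with unlimited entanglement and inverse-polynomial error. Hidden interactions first appear at Kraus rank three. The bound $2r-2$ also holds for the total number of wires with hidden interactions in a process made of any number of unordered layers.

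## I. Introduction

Bai, Wu, Zhu, Hayashi and Chiribella [1] introduced causal unravelling, the task of decomposing a black-box process into a sequence of interactions, that is, into a quantum comb [2]. Their algorithm is efficient when the process loses little information, in the sense that its Kraus rank is polynomial in the number of wires. They note that the answer need not be unique: two interactions that do not signal to each other can be listed in either order.

It is tempting to conclude that such interactions could run in parallel. Without a bound on the information loss, this is false. The Popescu–Rohrlich box [3] can be simulated by sending a message in either direction, but not by shared entanglement alone. Its wires have to interact, although no signalling test reveals it. We call such an interaction *hidden*.

The two extremes of information loss are understood. Beckman, Gottesman, Nielsen and Preskill [4] proved that a no-signalling unitary is a tensor product, and circuit decompositions are known for unitaries with many other causal structures [5, 6]. For unrestricted channels, absence of signalling guarantees a sequential implementation [2, 7] and a representation as an affine combination of product channels [8], but not a parallel implementation [4, 9–11]. Multipartite examples can be built from nonlocal boxes [12]. These measure all their inputs, so on $n$ qubits they have Kraus rank at least $2^n$. To our knowledge, no bound on the size of a hidden interaction was known at any Kraus rank above one.

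In this paper we determine this size up to a constant factor.

1. At Kraus rank $r$, a hidden interaction involves at most $2r-2$ wires.
2. Kraus rank $3n-2$ suffices for a hidden interaction among all of $n$ qubits.
3. The smallest Kraus rank that allows a hidden interaction is three.

The Results state these theorems and extend the first to layered processes. The Discussion describes their consequences and limits. The Methods prove the upper bound, and the Supplementary Notes contain the remaining proofs.

## II. Results

**Problem formulation.** We consider a channel $\mathcal C$ from $A_1\cdots A_n$ to $B_1\cdots B_n$ and call the pair $(A_j,B_j)$ *wire* $j$. Throughout, $\dim A_j=\dim B_j<\infty$, as in the standard form of Ref. [1]. The Kraus rank of $\mathcal C$ is the rank of its normalized Choi state $C$. For a set $S$ of wires, $A_S$ and $B_S$ denote its joint input and output.

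We call $\mathcal C$ *unordered* if every ordering of its wires is a causal unravelling. By the comb conditions [2], this means that every set $S$ has a marginal channel $\mathcal C_S$:

$$\operatorname{Tr}_{B_{S^c}}\circ\,\mathcal C=\mathcal C_S\circ\operatorname{Tr}_{A_{S^c}}.\tag{1}$$

It suffices to check Eq. (1) when $S^c$ is a single wire. Unordered processes are thus the multipartite no-signalling channels.

Following Ref. [4], a process is *localizable* with respect to a partition of the wires if the groups can implement it without communicating. The groups may share any entangled state, and each applies an arbitrary channel to its inputs and its share.

**Definition 1.** The *interaction depth* of a process is the least $m$ such that it is a mixture of processes, each localizable with respect to some partition into groups of at most $m$ wires. We write $h(r)$ for the supremum of the interaction depth over all unordered processes of Kraus rank at most $r$.

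The supremum runs over all numbers of wires and all dimensions, so it is not evident that it is finite.

**Information loss limits hidden interactions.** Our first result describes all unordered processes of a given rank.

**Theorem 1.** *Let $\mathcal C$ be an unordered process of Kraus rank $r$. There is a set $X$ of at most $2r-2$ wires such that*

$$\mathcal C=\sum_k p_k\;\mathcal D_k\otimes\bigotimes_{j\notin X}\mathcal U_{j,k}.\tag{2}$$

*Here $(p_k)$ is a probability distribution on at most $r$ values, each $\mathcal D_k$ is an unordered process on $X$, and each $\mathcal U_{j,k}$ is a unitary channel on wire $j$.*

The wires outside $X$ need neither communication nor entanglement. For $r=1$ we recover the product form of Ref. [4]. The theorem also implies that an extreme point of the set of no-signalling channels is unitary on all but $2r-2$ wires.

The same method shows that few-wire observations determine the whole process.

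**Proposition 1.** *An unordered process of Kraus rank at most $r$ is determined, among all unordered processes, by its marginals on sets of at most $r$ wires. The number $r$ cannot be replaced by $r-1$.*

**A hidden interaction among all wires.** Fix $n\ge2$ and $N=3n$. Let $\sigma_0,\sigma_1,\sigma_2$ be the three traceless Pauli matrices, indexed modulo 3. For an integer $t=qn+u$ with $0\le u<n$, set

$$P_t=\sigma_{q+1}^{\otimes u}\otimes\sigma_q^{\otimes(n-u)},\qquad K_t=(-1)^{\lfloor t/N\rfloor}P_t.$$

The strings $P_t$ form a cycle of length $N$ in which each step changes one qubit. The operators $K_t$ acquire a minus sign after a full turn. Define

$$\mathcal G_n(\rho)=\frac1N\sum_{t=0}^{N-1}\left[K_t\rho K_t-\frac{K_t\rho K_{t+1}+K_{t+1}\rho K_t}{2\cos(\pi/N)}\right].\tag{3}$$

**Theorem 2.** *There is a constant $c_0>0$ such that, for every $n\ge2$:*

1. *$\mathcal G_n$ is an unordered process of Kraus rank $3n-2$.*
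2. *Its marginal on any $n-1$ wires is a mixture of products of single-qubit unitaries.*
3. *If $\mathcal D$ has interaction depth less than $n$, then the Choi states satisfy $\|G_n-D\|_1\ge c_0\,n^{-52}$.*

The proof is in Supplementary Note 1. The last bound also holds in diamond norm, which dominates the Choi distance. Theorems 1 and 2 give

$$\left\lfloor\frac{r+2}{3}\right\rfloor\le h(r)\le 2r-2\qquad(r\ge2).\tag{4}$$

**The onset of hidden interactions.** We can locate exactly the first rank at which $h$ exceeds one.

**Theorem 3.** *An unordered process of Kraus rank two is either a product of single-wire channels or a mixture of two products of single-wire unitaries. There is an unordered two-qutrit process of Kraus rank three that is not localizable.*

The proof is in Supplementary Note 2.

**Hidden interactions in layered processes.** An unravelling may fix the order of some layers of wires while leaving the order within each layer free. A single bound then covers all the layers together.

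**Theorem 4.** *Let $\mathcal C$ have Kraus rank $r$. Suppose its wires are partitioned into layers $L_1,\dots,L_q$, and every ordering that lists the layers in this order is a causal unravelling. Then there are sets $X_\ell\subseteq L_\ell$ with*

$$\sum_{\ell=1}^q|X_\ell|\le 2r-2$$

*and an implementation of $\mathcal C$ in $q$ rounds, where round $\ell$ proceeds as follows:*

1. *A channel acting only on the memory produces one share for $X_\ell$ and one for each other wire of $L_\ell$.*
2. *The set $X_\ell$ and these other wires interact in parallel, each with its own share only.*
3. *The updated shares form the memory for the next round.*

The proof is in Supplementary Note 3.

## III. Discussion

These results say how much an unravelling reveals about the inside of a device. If every order is valid and $r=o(n)$, the device can be rebuilt with all but a vanishing fraction of its wires disconnected.

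The polynomial rank allowed in Ref. [1] does not support this conclusion. The process $\mathcal G_n$ has linear rank, and it also meets the faithfulness assumption of Ref. [1] with $\chi_{\min}=1/2$. Indeed, the last-tooth test for $(A_x,B_y)$ has value zero when $x=y$. Otherwise its value is at least $1/2$, because the Choi state of wire $x$ has maximally mixed marginals and rank at most three. So this process is easy to unravel and looks classically correlated on every proper subset of wires, yet it needs an interaction among all of them.

Three questions remain open. The bounds in Eq. (4) differ by a factor of about six. We have not optimized the exponent 52, but $\mathcal G_n$ cannot give a constant gap: replacing the cosine in Eq. (3) by 1 changes it by $O(n^{-2})$ and yields a mixture of product unitaries. We therefore do not know the growth of $h(r)$ when a constant error is allowed. Finally, Theorem 4 treats layers, and we do not know its counterpart for general partial orders.

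## IV. Methods

The proof follows the Kraus ranks of the marginals until they stop growing. That these ranks are monotone along an unravelling was shown in Ref. [1]. Obtaining commuting operators from a stabilized rank is the idea behind flat extensions of moment matrices [13] and rank loops [14]. Our additional step is to stabilize the rank twice, on disjoint sets of wires. Whatever drives the remaining wires is then available from either set, which makes it independent of the inputs and, as in quantum Darwinism [15], classical.

**Saturated wires.** To cover Theorem 4, we allow $\mathcal C$ an extra finite-dimensional input $M$, which is also an input of every marginal in Eq. (1). We omit identity factors and write $S+j$ for $S\cup\{j\}$.

Let $V_S:M\otimes A_S\to E_S\otimes B_S$ be a minimal Stinespring isometry of $\mathcal C_S$, and put $r(S)=\dim E_S$. In particular, $E_\varnothing=M$. Minimality means that the corresponding Kraus operators are linearly independent. It implies that an operator $f$ on $E_S$ with $fV_S=0$ vanishes, and that every other dilation is obtained by a unique isometry on $E_S$.

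For $S\subseteq T$, both $V_S\otimes I_{A_{T\setminus S}}$ and $V_T$ dilate $\operatorname{Tr}_{B_{T\setminus S}}\circ\,\mathcal C_T$, and the former is minimal. Hence there is a unique isometry

$$W_{S,T}:E_S\otimes A_{T\setminus S}\to E_T\otimes B_{T\setminus S},\qquad V_T=W_{S,T}V_S.\tag{5}$$

Uniqueness gives $W_{T,T'}W_{S,T}=W_{S,T'}$. Since inputs and outputs have equal dimensions, $r(S)\le r(T)$, with equality exactly when $W_{S,T}$ is unitary.

We say that $S$ *saturates* a wire $j\notin S$ if $r(S+j)=r(S)$. In that case

$$\theta_j^S(b)=W_{S,S+j}^\dagger\,b\,W_{S,S+j}$$

is a unital $*$-homomorphism from the operators on $B_j$ to those on $E_S\otimes A_j$.

**Lemma 1.** *If $S$ saturates $j$, then so does every $T\supseteq S$ with $j\notin T$, and*

$$\theta_j^T(b)\,W_{S,T}=W_{S,T}\,\theta_j^S(b).\tag{6}$$

*Proof.* We have

$$W_{T,T+j}W_{S,T}=W_{S+j,T+j}W_{S,S+j}.\tag{7}$$

Let $\Pi$ project onto the orthogonal complement of the range of $W_{T,T+j}$ in $E_{T+j}\otimes B_j$. It annihilates the left side of Eq. (7). Since $W_{S,S+j}$ is onto, $\Pi(W_{S+j,T+j}\otimes I_{B_j})=0$. Every matrix element of $\Pi$ with respect to $B_j$ therefore annihilates $V_{T+j}$, and vanishes by minimality. Thus $W_{T,T+j}$ is unitary.

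Now multiply Eq. (7) on the left by $W_{T,T+j}^\dagger b$. The operator $b$ commutes with $W_{S+j,T+j}$, and $bW_{S,S+j}=W_{S,S+j}\theta_j^S(b)$. A second use of Eq. (7) gives Eq. (6). ∎

**Lemma 2.** *If $S$ saturates every wire outside it, then the operators $\theta_j^S(b_j)$ commute for different $j$, and*

$$\mathcal C^\dagger\Big(b_S\otimes\bigotimes_{j\notin S}b_j\Big)=V_S^\dagger\Big(b_S\otimes\prod_{j\notin S}\theta_j^S(b_j)\Big)V_S.\tag{8}$$

*Proof.* By Lemma 1, adding the wires one at a time never raises the rank, so $U=W_{S,[n]}$ is unitary. Factoring $U=W_{S+j,[n]}W_{S,S+j}$ gives $U^\dagger b_jU=\theta_j^S(b_j)$. Conjugation by $U$ preserves products. ∎

**Splitting the memory.** The next proposition underlies Theorems 1 and 4.

**Proposition 2.** *Let $\mathcal C$ be unordered, with extra input $M$ and Kraus rank $r$. There is a set $X$ with $|X|\le2(r-\dim M)$ such that $\mathcal C$ can be implemented by first splitting $M$ into shares with a channel, and then letting $X$ and each wire outside $X$ act on its own inputs and share.*

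*Proof.* Starting from the empty set, add a wire whenever this raises the rank. We obtain a set $S$ with $|S|\le r-\dim M$ that saturates every other wire. Start again from the empty set, now using only wires outside $S$. This gives a disjoint set $S'$ with $|S'|\le r-\dim M$. Put $X=S\cup S'$. Every $j\notin X$ is saturated by $S$, by $S'$ and by $X$.

For $j\notin X$, let $\mathfrak A_j$ be the $*$-algebra on $E_X$ generated by the matrix elements of the operators $\theta_j^X(b)$ with respect to $A_j$. These algebras commute by Lemma 2. Let $\mathfrak A$ be the unital algebra they generate.

Write $f\in\mathfrak A$ as a polynomial in the generators. If $T\subseteq X$ contains $S$ or $S'$, let $f^T$ be the same polynomial with $\theta_j^T$ in place of $\theta_j^X$. Equation (6) gives

$$f\,W_{T,X}=W_{T,X}\,f^T.\tag{9}$$

Taking $T=S$ and $T=S'$, we find

$$V_X^\dagger fV_X=V_S^\dagger f^SV_S\otimes I_{A_{S'}}=V_{S'}^\dagger f^{S'}V_{S'}\otimes I_{A_S}.$$

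This operator acts trivially on both $A_S$ and $A_{S'}$. Hence it equals $\Phi(f)\otimes I_{A_X}$, where $\Phi$ is a unital completely positive map from $\mathfrak A$ to the operators on $M$.

Take a minimal Stinespring representation $\Phi(f)=J^\dagger\pi(f)J$, with $J:M\to H$. Then $J\otimes I_{A_X}$ is a minimal dilation of $f\mapsto\Phi(f)\otimes I_{A_X}$, and $V_X$ is another dilation. So there is an isometry $Y:H\otimes A_X\to E_X\otimes B_X$ with $V_X=YJ$ and $Y\pi(f)=fY$.

Since the $\mathfrak A_j$ commute, $\mathfrak A$ is a direct sum of full matrix algebras on spaces $\bigotimes_jM_{j,k}$, where $\mathfrak A_j$ acts only on the factor $M_{j,k}$. Accordingly,

$$H=\bigoplus_k H_k\otimes\bigotimes_jM_{j,k},\qquad E_X=\bigoplus_k H'_k\otimes\bigotimes_jM_{j,k}.$$

By Schur's lemma, $Y=\bigoplus_kY_k\otimes I$ with isometries $Y_k:H_k\otimes A_X\to H_k'\otimes B_X$. Write $J_k$ for the $k$-th component of $J$, and $\theta_{j,k}$ for the $k$-th block of $\theta_j^X$, which acts on $M_{j,k}\otimes A_j$. Equation (8) becomes

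$$\mathcal C^\dagger\Big(b_X\otimes\bigotimes_{j\notin X}b_j\Big)=\sum_kJ_k^\dagger\Big(Y_k^\dagger b_XY_k\otimes\bigotimes_{j\notin X}\theta_{j,k}(b_j)\Big)J_k.\tag{10}$$

This is the required implementation. Apply the instrument $\{J_k\}$ to $M$, send $(k,H_k)$ to $X$, and send $(k,M_{j,k})$ to wire $j$. The recipients apply the channels dual to $b\mapsto Y_k^\dagger bY_k$ and to $\theta_{j,k}$. ∎

**Proof of Theorem 1.** Take $M$ trivial in the preceding proof. We show that $\mathfrak A$ is then commutative.

Let $f,g\in\mathfrak A$. The operator $f^S$ replaces the Kraus operators of $V_S$ by linear combinations of them. They are linearly independent, so this replacement extends to a linear map on all operators $A_S\to B_S$. Every such map has the form $K\mapsto\sum_i\beta_iK\alpha_i$. Thus $f^SV_S=\sum_i\beta_iV_S\alpha_i$. Applying Eq. (9), and repeating the argument for $g$ and $S'$, we get

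$$fV_X=\sum_i\beta_iV_X\alpha_i,\qquad gV_X=\sum_l\beta'_lV_X\alpha'_l.$$

The unprimed operators act on the wires in $S$ and the primed ones on the wires in $S'$, so they commute with each other. Therefore $fgV_X=gfV_X$, and minimality gives $fg=gf$.

All the spaces $M_{j,k}$ are thus one-dimensional, and each $\theta_{j,k}$ is conjugation by a unitary. Equation (10) reduces to Eq. (2), with $p_k=\|J_k\|^2$ and at most $\dim E_X\le r$ terms.

Finally, $p_k\mathcal D_k^\dagger(b)=V_X^\dagger(z_k\otimes b)V_X$, where $z_k\in\mathfrak A$ projects onto block $k$. Let $i\in X$ and let $b$ act trivially on $B_i$. The set $T=X\setminus\{i\}$ contains $S$ or $S'$, so Eq. (9) turns this expression into $V_T^\dagger(z_k^T\otimes b)V_T\otimes I_{A_i}$. Hence $\mathcal D_k$ is unordered. ∎

**Proof of Proposition 1.** Choose $S$ with $|S|\le r-1$ saturating every other wire. The saturation property, the isometry $V_S$ and the maps $\theta_j^S$ can all be obtained from the marginals on $S$ and on the sets $S+j$. By Eq. (8), any unordered process with these marginals equals $\mathcal C$.

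For optimality, apply $\operatorname{diag}(1,e^{i\varphi+2\pi ik/r})$ to each of $n\ge r$ qubits, with a common uniformly random $k\in\mathbb Z_r$. Let $\Delta$ be the difference of the Hamming weights of $x$ and $y$. This channel multiplies $|x\rangle\langle y|$ by $e^{i\varphi\Delta}$ if $r$ divides $\Delta$, and by zero otherwise. It depends on $\varphi$, whereas its marginals on $r-1$ wires do not. ∎

## Supplementary Note 1. Proof of Theorem 2

The construction uses the known fact that a positive matrix supported on a cycle need not be a sum of positive matrices supported on its edges [16]. Support patterns have also been used to certify the entanglement of grid states [17]. Here we must exclude implementations that are themselves allowed entanglement, which requires a different argument.

### a. The process and its marginals

Let $\omega$ run over the $N$ values $(2m+1)\pi/N$ modulo $2\pi$, and put $\hat K_\omega=N^{-1/2}\sum_{t=0}^{N-1}e^{i\omega t}K_t$. Since $K_{t+N}=-K_t$,

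$$\mathcal G_n(\rho)=\frac1N\sum_\omega\Big(1-\frac{\cos\omega}{\cos(\pi/N)}\Big)\hat K_\omega\rho\hat K_\omega^\dagger.$$

The coefficients are nonnegative and vanish exactly at $\omega=\pm\pi/N$. The $\hat K_\omega$ are linearly independent, so $\mathcal G_n$ is completely positive with Kraus rank $N-2$.

The operators $K_t$ and $K_{t+1}$ differ, up to sign, on one qubit, where they anticommute. Every real combination of them is therefore proportional to a product of single-qubit unitaries. With $U_\pm=(K_t\pm K_{t+1})/\sqrt2$,

$$K_t\rho K_{t+1}+K_{t+1}\rho K_t=U_+\rho U_+-U_-\rho U_-.$$

Thus $\mathcal G_n$ is an affine combination of product unitary channels. It preserves the trace and satisfies Eq. (1), which proves item 1.

Discarding a wire removes the cross terms at the three steps that change that wire. The coefficient matrix in Eq. (3) then breaks into three real tridiagonal blocks. Each is a principal submatrix of the original, hence positive semidefinite. By Cholesky factorization, each block is a sum of real positive rank-one matrices supported on at most two consecutive indices. Each such term is a nonnegative multiple of a product unitary channel, which proves item 2.

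### b. A property of the cycle

Let $\Gamma_s$ be the cycle of $3s$ Pauli strings defined like $(P_t)$, but on $s\ge1$ qubits.

**Lemma 3.** *No product of four distinct elements of $\Gamma_s$ is proportional to the identity.*

*Proof.* The four elements cut the cycle into four arcs. Up to phase, their product is the product of the steps $P_tP_{t+1}$ in two opposite arcs. The three steps on a given qubit are, up to phase, the three traceless Pauli matrices. A trivial product therefore uses all or none of the steps on each qubit. The set of steps used is then invariant under $t\mapsto t+s$, and so is its set of endpoints. The number of endpoints must be divisible by three, but it is four. ∎

### c. An inequality for localizable processes

Write a Stinespring isometry of an $n$-qubit channel $\mathcal D$ as $\sum_PP\otimes F(P)$, where $P$ runs over all Pauli strings and the $F(P)$ are environment vectors. Put $F_t=(-1)^{\lfloor t/N\rfloor}F(P_t)$ and define

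$$\lambda(\mathcal D)=\sum_{P\notin\Gamma_n}\|F(P)\|^2,\qquad w(\mathcal D)=\sum_{t=0}^{N-1}\sum_{|l|<n}\langle F_t,F_{t+l}\rangle.$$

The inner products of the $F(P)$ are the entries of the Choi state in the Pauli basis. So $\lambda$ and $w$ are expectation values in the Choi state, of a projector and of an observable of norm at most $2n$, respectively. Equation (3) gives

$$\lambda(\mathcal G_n)=0,\qquad w(\mathcal G_n)=1-\frac1{\cos(\pi/N)}\le-\frac{\pi^2}{18n^2}.\tag{11}$$

**Lemma 4.** *There is an absolute constant $\kappa$ such that every $\mathcal D$ localizable across a nontrivial bipartition $S|T$ satisfies $w(\mathcal D)\ge-\kappa n^2\lambda(\mathcal D)^{1/13}$.*

*Proof.* Take any $\tau\in(0,1]$ with $\lambda(\mathcal D)\le\tau^{26}$. It suffices to show $w\ge-O(n^2\tau^2)$ with an absolute constant. We write $\mathbf 1[\cdot]$ for spectral projectors.

Purify the shared state to a unit vector $\psi$. Dilate the two local channels to isometries $\sum_aa\otimes V_a$ and $\sum_bb\otimes V'_b$, where $a$ and $b$ run over the Pauli strings on $S$ and $T$. Then

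$$F(a\otimes b)=(V_a\otimes V_b')\psi,\qquad\sum_{a,a'}aa'\otimes V_a^\dagger V_{a'}=I.\tag{12}$$

Write $P_t=a_t\otimes b_t$. The strings $a_t$ run through $\Gamma_{|S|}$, and the strings $b_t$ through $\Gamma_{|T|}$.

*Step 1: truncation.* Let $e=\mathbf 1[\sum_{a\notin\Gamma_{|S|}}V_a^\dagger V_a\le\tau^8]$, and define $e'$ likewise on $T$. Markov's inequality gives $\|\psi-(e\otimes e')\psi\|^2\le2\tau^{18}$.

From now on replace $V_a$ by $V_ae$ and $V_b'$ by $V_b'e'$, and redefine $F$ accordingly. This changes $w$ by $O(n\tau^9)$. We now have $\sum_aV_a^\dagger V_a\le I$ and

$$\sum_{P\notin\Gamma_n}\|F(P)\|^2\le9\tau^{18}.\tag{13}$$

Take distinct $a,a'\in\Gamma_{|S|}$. The coefficient of the string $aa'$ in the isometry condition (12) is zero, and it remains zero after truncation. By Lemma 3, no other pair from $\Gamma_{|S|}$ contributes to it. By Cauchy–Schwarz, the terms with an index outside $\Gamma_{|S|}$ sum to an operator of norm at most $2\tau^4$. Hence, for a suitable sign,

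$$\|V_a^\dagger V_{a'}\pm V_{a'}^\dagger V_a\|\le2\tau^4.\tag{14}$$

The same holds on $T$.

*Step 2: runs.* Each step $t\to t+1$ changes a qubit of $S$ or of $T$. A *run* is a maximal interval of integers whose steps are all on the same side. It has between 2 and $n$ elements. Consecutive runs share an endpoint, which we call a *corner*. For a run $R$, put $y_R=\sum_{t\in R}F_t$.

Suppose that $0<|t-t'|<n$ and that $t,t'$ lie in no common run. No qubit changes twice between them, so $a_t\ne a_{t'}$ and $b_t\ne b_{t'}$. By Eq. (14),

$$|\langle F_t,F_{t'}\rangle|\le|\langle F(a_{t'}\otimes b_t),F(a_t\otimes b_{t'})\rangle|+2\tau^4.$$

By Lemma 3, one of the two strings on the right lies outside $\Gamma_n$. Equation (13) then bounds the right side by $5\tau^4$. Summing over the runs and corners of one period gives

$$w\ge\sum_R\|y_R\|^2-\sum_c\|F_c\|^2-O(n^2\tau^4).\tag{15}$$

*Step 3: a lower bound for each run.* Let the corner $c$ join a run $R$ on side $S$ to a run $R'$ on side $T$. Define

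$$\Theta_c=\sum_{t\in R\setminus\{c\}}V_{a_t}^\dagger V_{a_t},\qquad k_c=\mathbf 1[\Theta_c\le\tau^8],\qquad Q_c=\mathbf 1[V_{a_c}k_cV_{a_c}^\dagger>\tau^2].$$

Define $\Theta'_c,k'_c,Q'_c$ in the same way from $R'$ and $V'$. By construction,

$$\|(I-Q_c)V_{a_c}k_c\|\le\tau,\qquad Q_c=V_{a_c}k_cZ_c\ \text{ for some }Z_c\text{ with }\|Z_c\|\le1/\tau.\tag{16}$$

For $t\in R\setminus\{c\}$ we have $\|V_{a_t}k_c\|\le\tau^4$. Equation (14) gives $\|V_{a_t}^\dagger V_{a_c}k_c\|\le3\tau^4$, and so $\|V_{a_t}^\dagger Q_c\|\le3\tau^3$. If $d$ is the other endpoint of $R$, it follows, using Eq. (16) for $Q_d$, that

$$\|Q_cy_R-Q_cF_c\|\le3n\tau^3,\qquad\|Q_dQ_c\|\le3\tau^2.$$

Projectors satisfy $\|Q_c+Q_d\|\le1+\|Q_dQ_c\|$, and $\|y_R\|^2\le n$. Therefore

$$\|y_R\|^2\ge\|Q_cF_c\|^2+\|Q_dF_d\|^2-O(n\tau^2).\tag{17}$$

The same holds for runs on side $T$, with primed projectors.

*Step 4: an upper bound for each corner.* For $t\in R\setminus\{c\}$ and $t'\in R'\setminus\{c\}$, the strings $a_c\otimes b_c$, $a_t\otimes b_c$ and $a_c\otimes b_{t'}$ lie in $\Gamma_n$. By Lemma 3, $a_t\otimes b_{t'}$ does not. Equation (13) gives $\langle\psi|\Theta_c\otimes\Theta'_c|\psi\rangle\le9\tau^{18}$, and hence

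$$\|((I-k_c)\otimes(I-k'_c))\psi\|\le3\tau.$$

Decompose $\psi$ using $I=k_c\otimes I+(I-k_c)\otimes k'_c+(I-k_c)\otimes(I-k'_c)$, and apply Eq. (16) and its primed version to the first two terms. This gives $\|((I-Q_c)\otimes(I-Q'_c))F_c\|\le5\tau$. Since $Q_c$ and $Q'_c$ are commuting projectors,

$$\|F_c\|^2\le\|Q_cF_c\|^2+\|Q'_cF_c\|^2+25\tau^2.\tag{18}$$

A period has at most $3n$ runs, and each corner ends one run on each side. Summing Eqs. (17) and (18) and substituting in Eq. (15) yields $w\ge-O(n^2\tau^2)$. ∎

### d. The distance bound

A process $\mathcal D$ of interaction depth less than $n$ is a mixture of processes covered by Lemma 4. Since $w$ and $\lambda$ are linear and $x^{1/13}$ is concave, the inequality of Lemma 4 also holds for $\mathcal D$.

Let $\delta=\|G_n-D\|_1$, which we may assume is at most 1. Then $\lambda(\mathcal D)\le\delta$, and Eq. (11) gives

$$\frac{\pi^2}{18n^2}\le2n\delta+\kappa n^2\delta^{1/13}\le(\kappa+1)n^2\delta^{1/13}.$$

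Hence $\delta\ge c_0n^{-52}$, which proves item 3. ∎

## Supplementary Note 2. Proof of Theorem 3

### a. Kraus rank two

By Lemma 1, some wire $s$ has $r(\{s\})=2$. Then $S=\{s\}$ saturates all other wires.

The state left in $E_S$ depends on the input of wire $s$. Otherwise its two Kraus operators could be chosen proportional to isometries with orthogonal ranges, which is impossible for square matrices. So two inputs give environment states whose difference is a nonzero multiple of $|e_0\rangle\langle e_0|-|e_1\rangle\langle e_1|$, for some orthonormal basis $e_0,e_1$.

Fix $j\ne s$ and let $W=W_{S,S+j}$. Since $s$ does not signal to $j$, the isometries $w_i=W(|e_i\rangle\otimes I)$ dilate the same channel. Hence $w_1=gw_0$ for a unitary $g$ on $E_{S+j}$. Write $w_0=\sum_{k=0,1}|k\rangle\otimes R_k$ in an eigenbasis of $g$, with eigenvalues $g_k$. The identities $w_0^\dagger w_0=I$ and $w_0^\dagger w_1=0$ read

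$$R_0^\dagger R_0+R_1^\dagger R_1=I,\qquad g_0R_0^\dagger R_0+g_1R_1^\dagger R_1=0.$$

Since $|g_k|=1$, they force $R_k^\dagger R_k=I/2$ and $g_1=-g_0$. Therefore

$$W=\sum_k|k\rangle\langle\phi_k|\otimes\sqrt2R_k,\qquad\langle\phi_k|=\frac{\langle e_0|+g_k\langle e_1|}{\sqrt2},$$

with $\phi_0\perp\phi_1$. The matrix elements of all the $\theta_j^S(b)$ are thus diagonal in the basis $\phi_0,\phi_1$. Those of different wires commute by Lemma 2, so one basis of $E_S$ diagonalizes them all.

Let $L_0,L_1$ be the Kraus operators of $V_S$ in that basis. Equation (8) gives $\mathcal C=\sum_k(L_k\,\cdot\,L_k^\dagger)\otimes\mathcal U_k$, where each $\mathcal U_k$ is a product unitary channel on the other wires. If $\mathcal U_0=\mathcal U_1$, then $\mathcal C$ is a product. Otherwise the two channels are linearly independent, and no-signalling from $s$ forces $L_k^\dagger L_k\propto I$. Then $\mathcal C$ is a mixture of two product unitaries.

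### b. Kraus rank three

The example is in the spirit of the twisted measurements of Ref. [4]. With indices in $\mathbb Z_3$, take the three Kraus operators

$$\sum_{x+y=z}c_{x,y}\,|x,y\rangle\langle x,y|,\qquad z\in\mathbb Z_3,$$

where $c_{0,0}=-1$ and all other $c_{x,y}=1$. Discarding either output leaves complete dephasing on the other wire, so the process is unordered.

Suppose it is localizable, with shared unit vector $\psi$. Let the contractions $V_x$ and $V'_y$ be the diagonal blocks of the two local isometries. Uniqueness of dilations gives $(V_x\otimes V'_y)\psi=c_{x,y}e_{x+y}$ for orthonormal vectors $e_z$. These are unit vectors, so $V_x^\dagger V_x\psi=V_y'^\dagger V'_y\psi=\psi$. With $\gamma_{xy}=c_{x,y}c_{x+1,y-1}$, we also have

$$(V_x\otimes V'_y)\psi=\gamma_{xy}(V_{x+1}\otimes V'_{y-1})\psi.$$

Applying $V_{x+1}^\dagger$ shows that $V_{x+1}^\dagger V_x\psi\ne0$. Applying $V_y'^\dagger$ as well gives

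$$V_{x+1}^\dagger V_x\psi=\gamma_{xy}\,V_y'^\dagger V'_{y-1}\psi.$$

The vector on the left depends only on $x$, and the vector multiplying $\gamma_{xy}$ only on $y$. Hence $\gamma_{00}\gamma_{11}=\gamma_{01}\gamma_{10}$. But $\gamma_{00}=-1$, while the other three equal $1$. ∎

## Supplementary Note 3. Proof of Theorem 4

Let $T_\ell=L_1\cup\dots\cup L_\ell$, with $T_0=\varnothing$. Every set between $T_{\ell-1}$ and $T_\ell$ is an initial segment of an unravelling. It therefore has a marginal, and the isometries of Eq. (5) exist for nested sets of this kind. Put $r_\ell=r(T_\ell)$ and $W_\ell=W_{T_{\ell-1},T_\ell}$. Then $r_0=1$, $r_q=r$, and $W_q\cdots W_1$ dilates $\mathcal C$.

Let $\mathcal C_\ell$ be the channel obtained from $W_\ell$ by discarding $E_{T_\ell}$. For each $j\in L_\ell$, the isometry $W_\ell$ factors with wire $j$ last. So $\mathcal C_\ell$ is unordered, with extra input $M=E_{T_{\ell-1}}$ and Kraus rank at most $r_\ell$. Proposition 2 implements it in parallel, apart from a set $X_\ell$ with

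$$|X_\ell|\le2(r_\ell-r_{\ell-1}).$$

Dilate every channel in this implementation to an isometry. Keep each environment in the corresponding share, adding the environment of the splitting channel to any one share. The result is another dilation of $\mathcal C_\ell$, so a channel acting only on the updated shares converts it into $W_\ell$. Absorb that channel into the first step of the next round, and discard the memory after the last round.

The rounds implement $\mathcal C$, and the bounds on $|X_\ell|$ sum to $2(r_q-r_0)=2r-2$. ∎
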